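# Normalized Cuts and the Cost of Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimizing the normalized cut on a grid is NP-hard, but the known proof uses weights that no image with fixed parameters can produce. We show how far this hardness result can be strengthened. Our parameter is the *contrast* $K$, the ratio of the largest weight to the smallest weight between adjacent pixels. For a two-dimensional image with $n$ pixels, a fixed neighborhood radius, and integer weights at most $W$, we compute the minimum normalized cut exactly in time $K^{O(K)}(nW)^{O(1)}$, although the graph may be far from planar. Under the Exponential Time Hypothesis, time $2^{\Omega(K)}$ is necessary, even for four-color images with the Gaussian weights of Shi and Malik and any fixed radius above two. For general pixel graphs of radius at least four with polynomially bounded integer weights, the problem is polynomial when $K=O(\log n/\log\log n)$ and, under the same hypothesis, is not polynomial when $K=\omega(\log n)$.

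**Index Terms**—Normalized cut, image segmentation, graph partitioning, parameterized complexity.

## 1 Introduction

More than 25 years ago, Shi and Malik [14] proposed the normalized cut as a global criterion for grouping. They optimized it through an eigenvector, and justified this relaxation by a proof, due to Papadimitriou, that exact minimization is NP-complete even on grids.

The graphs in that proof differ from the graphs of their experiments in two ways. The first concerns the weights. The proof reduces from PARTITION, so it needs very large numbers, and it gives some adjacent pixels weight zero. The experiments use

$$w_{ij}=e^{-\|I(i)-I(j)\|^2/\sigma_I^2}\,e^{-\|X(i)-X(j)\|^2/\sigma_X^2}\quad\text{if }\|X(i)-X(j)\|<r,\tag{1}$$

and $w_{ij}=0$ otherwise, where $I(i)$ is the feature vector of pixel $i$ and $X(i)$ is its position. With fixed parameters and bounded features, the positive weights lie within a fixed ratio of each other.

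The second difference concerns the edges. The grid in the proof is planar, and planar graphs admit pseudopolynomial algorithms [12]. The experiments use radii from 3 to 10. Such pixel graphs have genus proportional to the number of pixels, and these algorithms do not apply.

One difference makes images look easier than the hard instances, and the other makes them look harder. This leaves two questions:

1. Can the hardness proof be extended to images with fixed $\sigma_I$, $\sigma_X$, and $r$?
2. If not, how much contrast does hardness require?

For weights stored with $O(\log n)$ bits, we show that the answer to the first question is no, unless P = NP. We answer the second up to a factor $\log K$ in the exponent of the running time. The key point is that an optimal cut, however tangled locally, is one-dimensional at distances beyond a power of $K$. Within a window of side about $K$, on the other hand, its two sides can be woven through each other, and the weave can encode a hard problem.

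Section 2 states the results and derives the structure of optimal cuts. Section 3 turns this structure into an algorithm, and Section 4 interprets the bounds for the weights (1). Earlier work is discussed in Section 5, and we conclude in Section 6. The two lower bounds are proved in the Appendix.

## 2 Normalized Cuts on Pixel Graphs

Let $V$ be a rectangle with $N_1$ columns and $N_2\le N_1$ rows, and let $n=N_1N_2\ge2$. Fix $r\ge1$. The set $E$ consists of all pairs of distinct pixels within distance $r$ in the maximum norm. Horizontally or vertically adjacent pairs are *grid edges*, and the others are *long edges*.

A *pixel graph* has a positive weight on each grid edge and a nonnegative weight on each long edge. Nonnegative self-weights $w_{ii}$ are allowed, as in (1). The graph has *contrast at most $K$* if no weight exceeds $K$ times the smallest grid weight. We always take $K\ge2$. Implied constants may depend on $r$.

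Write $w(S,T)=\sum_{i\in S,j\in T}w_{ij}$, $\mathrm{cut}(S)=w(S,V\setminus S)$, $\mathrm{vol}(S)=w(S,V)$, $d_i=\mathrm{vol}(\{i\})$, and $M=\mathrm{vol}(V)$. For a partition $(A,B)$,

$$\mathrm{Ncut}(A,B)=\frac{\mathrm{cut}(A)}{\mathrm{vol}(A)}+\frac{\mathrm{cut}(A)}{\mathrm{vol}(B)}=\frac{\mathrm{cut}(A)}{f(\mathrm{vol}\,A)},\qquad f(x)=\frac{x(M-x)}{M}.$$

**Proposition 1.** *Fix $r$. On pixel graphs of contrast at most $K$ with integer weights at most $W$, a minimum normalized cut can be found in time $K^{O(K)}(nW)^{O(1)}$. For arbitrary weights of contrast at most $K$, a partition within a factor $1+\varepsilon$ of the minimum can be found in time $K^{O(K)}(n/\varepsilon)^{O(1)}$, after rounding the input. The exponents $O(1)$ do not depend on $K$.*

The lower bounds assume the Exponential Time Hypothesis (ETH), which says that for some $\delta>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\delta m})$ [8].

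**Proposition 2.** *Assume ETH, fix $r\ge4$, and consider square pixel graphs with weights in $\{0,1,\dots,K\}$.*

*(a) For some $c>0$, the minimum normalized cut cannot be computed in time $2^{cK}n^{O(1)}$.*

*(b) If $g(n)/\log n\to\infty$, it cannot be computed in polynomial time on the graphs with $K\le g(n)$.*

**Proposition 3.** *Assume ETH. Fix rational $r>2$ and $\sigma_X>0$, and four colors with pairwise equidistant feature vectors. Consider images in these colors with the weights (1), where $\sigma_I$ is part of the input. For some $c>0$, no algorithm finds a partition within a factor $1+n^{-2}$ of the minimum in time $2^{cK}n^{O(1)}$, or in time $O(2^{c\sqrt n})$.*

We begin with three elementary facts. Let $t$ be the minimum value of Ncut, so that $0<t\le2$, and fix an optimal partition $(A,B)$. First,

$$\mathrm{cut}(S)\ge t\,f(\mathrm{vol}\,S)\quad\text{for all }S\subseteq V,\text{ with equality for }S=A.\tag{2}$$

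Second, extend $f$ from $[0,M]$ with period $M$. It is even and 1-Lipschitz, and

$$f(x)+f(y)-f(x+y)=2xy/M\qquad(x,y\ge0,\ x+y\le M).\tag{3}$$

If $x,y\le M$ and $x+y>M$, we can apply (3) to $M-x$ and $M-y$. Hence $f$ is subadditive everywhere.

Third, if $S$ contains at most half of the pixels and $p$ grid edges leave it, then

$$p\ge\min(\sqrt{|S|},N_2)\ge|S|/N_1.\tag{4}$$

To see this, suppose $p<N_2$. Then some row and some column are uncut, so all uncut rows and columns lie on one side. The other side lies in the intersection of the cut rows with the cut columns. It has at most $p^2/4<n/2$ pixels and is therefore $S$. In this case $S$ also meets every row and column in at most $p$ pixels.

### 2.1 The Density of the Optimal Cut

For the rest of Section 2, scale the smallest grid weight to 1, so that $1\le d_i=O(K)$. Let $F\subseteq E$ consist of the edges between $A$ and $B$, including those of weight zero, oriented from $A$ to $B$.

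Give every edge a *route*: a grid path between its ends, first horizontal and then vertical. A grid edge is its own route and lies on $O(1)$ routes. The route of an edge of $F$ contains a grid edge of $F$, so $|F|=O(\mathrm{cut}(A))$.

**Lemma 1.** *A rectangle $Z$ with longer side $s$ meets $O(Ks)$ edges of $F$. Moreover, $|F|=O(KN_2)$ and $t=O(K/N_1)$.*

**Proof.** List the pixels of $Z$ column by column. Every initial segment has cut $O(Ks)$, and consecutive volumes differ by $O(K)$. By (2) and $t\le2$,

$$tf(x)=O(Ks)\qquad\text{for all }x\in[0,\mathrm{vol}\,Z].$$

Take $x=\mathrm{vol}(Z\setminus A)$. Subadditivity and (2) give

$$\mathrm{cut}(A\cup Z)\ge tf(\mathrm{vol}\,A+x)\ge\mathrm{cut}(A)-O(Ks).$$

Passing from $A$ to $A\cup Z$ uncuts all edges inside $Z$ and adds at most $\mathrm{cut}(Z)=O(Ks)$. So the edges of $F$ inside $Z$ have total weight $O(Ks)$. Counting through routes, their number is also $O(Ks)$. Only $O(s)$ edges leave $Z$, which proves the first claim.

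For $Z=V$, the initial segments have cut $O(KN_2)$, so $tf(x)=O(KN_2)$ for all $x$. Take $x=\mathrm{vol}\,A$ and $x=M/2$, and use $M\ge n$. □

### 2.2 A Flow Across the Optimal Cut

Let $U$ be the set of pixels within distance $r$ of an end of an edge of $F$. In this subsection we assume $N_1\ge CK^5$ for a sufficiently large constant $C$.

**Lemma 2.** *There are sets $A_0\subseteq A\setminus U$ and $B_0\subseteq B\setminus U$, each connected by grid edges and containing $\Omega(n/K^{10})$ pixels.*

**Proof.** Let $S$ be the side with fewer pixels. By (4) and Lemma 1,

$$\min(\sqrt{|S|},N_2)\le\mathrm{cut}(S)\le t\,\mathrm{vol}(S)=O(K^2|S|/N_1).$$

Thus both sides have $\Omega(n/K^4)$ pixels. Since $|U|=O(KN_2)$, we have $|U|\le|A|/2$.

Let $y$ be the size of the largest grid component of $A\setminus U$. We may assume $y\le n/2$. By (4), each component $Y$ is left by at least $|Y|\min(y^{-1/2},N_2/y)$ grid edges, and these all end in $U$. Summing over $Y$ gives

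$$\min(y^{-1/2},N_2/y)\le8|U|/|A|=O(K^5/N_1).$$

Hence $y=\Omega(n/K^{10})$. The same argument applies to $B$. □

Call $A_0$ and $B_0$ the *cores*, choose $a\in A_0$ and $b\in B_0$, and put $\Phi=|F|$.

**Lemma 3.** *For some $Q=K^{O(1)}$ there is an integer flow $\varphi$ on $E$, of value $\Phi$ from $a$ to $b$, such that $\varphi_e=1$ on $F$ and $|\varphi_e|\le Q$ on every edge other than the grid edges inside a core.*

**Proof.** Let $S\subseteq A\setminus A_0$ and $T=A\setminus S$. Since $\mathrm{cut}(S)+\mathrm{cut}(T)=\mathrm{cut}(A)+2w(S,T)$, (2) and (3) give

$$w(S,T)\ge t\,\mathrm{vol}(S)\,\mathrm{vol}(T)/M.$$

Also,

$$\mathrm{cut}(A)-w(S,B)+w(S,T)=\mathrm{cut}(T)\ge\mathrm{cut}(A)-t\,\mathrm{vol}(S).$$

Combining these with Lemma 2, we obtain

$$w(S,B)\le\Big(1+\frac{M}{\mathrm{vol}\,T}\Big)w(S,T)\le K^{O(1)}w(S,T).$$

The route of an edge of $F$ with an end in $S$ leaves $S$ by a grid edge to $B$ or to $T$. The number of such edges of $F$ is therefore $O(w(S,B)+w(S,T))$. This is at most $Q$ times the number of edges between $S$ and $T$, for an integer $Q=K^{O(1)}$.

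By the max-flow min-cut theorem, $A_0$ can send one unit to the tail of each edge of $F$, inside $A$ and with capacity $Q$ per edge. Supply this flow from $a$ along the grid edges of $A_0$. Do the same in $B$, in reverse. □

### 2.3 Ordering the Optimal Cut

Two edges of $F$ are *linked* if an end of one is within distance $r$ of an end of the other. Connectivity of subsets of $F$ will always refer to links.

**Lemma 4.** *For some $D=K^{O(1)}$, the edges of $F$ can be ordered so that, for every initial segment, the edges taking part in a link between the segment and its complement are covered by four squares of side $D$.*

If $N_1<CK^5$, one square covers the image. Otherwise we use the flow of Lemma 3, and the proof has five steps.

**Step 1: $F$ is connected.** The *elementary cycles* are the unit squares of the grid and the cycles formed by a long edge with its route. For an integer vector $z$ on oriented edges, let $\mathrm{curl}\,z$ list its sums around the elementary cycles. Then $\mathrm{curl}\,z=0$ exactly when $z=\delta h$ for an integer function $h$ on $V$, where $(\delta h)_{ij}=h(j)-h(i)$.

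For $X\subseteq F$, let $z_X$ be 1 on the edges of $X$ and zero elsewhere, so that $z_F=\delta\mathbf 1_B$. The edges of $F$ on an elementary cycle are pairwise linked. If $X$ is a component of $F$, it follows that $\mathrm{curl}\,z_X=0$, so $z_X=\delta h$ and

$$|X|=\sum_e\varphi_e z_X(e)=\Phi\,(h(b)-h(a)).$$

Since $0<|X|\le\Phi$, we have $X=F$.

**Step 2: a coordinate along the cut.** Send the flow of each edge along its route. This gives a flow $\tilde\varphi$ on the planar grid, whose divergence is zero modulo $\Phi$ at every pixel. Hence there is a function $\psi$ from the faces of the grid to the circle $\mathbb R/\Phi\mathbb Z$, equal to 0 on the outer face, with

$$\psi(\text{left of }g)-\psi(\text{right of }g)\equiv\tilde\varphi_g$$

for every oriented grid edge $g$. We write $|x-y|$ for distance on this circle.

Choose one end of each $e\in F$ as its *base*, and let $\theta(e)$ be the value of $\psi$ on a face at the base. For a grid edge $g\in F$, let $J_g$ be the arc that starts at $\psi(\text{right of }g)$ and has signed length $\tilde\varphi_g$.

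Every grid edge at a pixel of $U$ has $|\tilde\varphi|=O(Q)$. The bases of linked edges are joined by a grid path of length $O(1)$ in $U$. After increasing $Q$ by a constant factor, we therefore have:

- $|\theta(e)-\theta(e')|\le Q$ for linked $e,e'$;
- for each grid edge $g\in F$, the arc $J_g$ has length at most $Q$ and stays within distance $Q$ of $\theta(g)$.

For $X\subseteq F$ and a noninteger point $x$, let $\deg_X(x)$ be the signed number of times that the arcs $J_g$, over grid edges $g\in X$, cover $x$. Every face has equally many edges of $F$ with it on their left as on their right. So $\deg_F$ has no jumps. Its integral is the net flow $\Phi$ from $A$ to $B$, and hence $\deg_F\equiv1$.

**Step 3: degree counts edges.** Let $L=C'Q^2$ for a large constant $C'$. Fix a point $\tau$ of the circle and a number $\eta\ge0$, and put

$$\omega(x)=e^{-|x-\tau|/L},\qquad u(x)=\max(\omega(x)-\eta,0).$$

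Suppose $X\subseteq F$ is such that $u(\theta(e))=u(\theta(e'))=0$ whenever $e\in X$ is linked to $e'\in F\setminus X$. We claim that

$$\Big|\int u\deg_X-\sum_{e\in X}u(\theta(e))\Big|\le\frac14\sum_{e\in X}\omega(\theta(e)).\tag{5}$$

For $|x-x'|\le Q$ we have $|u(x)-u(x')|=O(Q/L)\,\omega(x)$. Thus $\int u\deg_X$ equals $\sum_g u(\theta(g))\tilde\varphi_g$, summed over the grid edges of $X$, with an error of $O(Q^2/L)\sum_{e\in X}\omega(\theta(e))$.

Write $\tilde\varphi_g=\sum_{e\in E}\epsilon(e,g)\varphi_e$, where $\epsilon(e,g)\in\{0,\pm1\}$ records how the route of $e$ traverses $g$. The sum of $\epsilon(e,g)$ over grid edges $g\in F$ is 1 if $e\in F$, and 0 otherwise. It remains to bound, for each $e\in E$,

$$\varphi_e\sum_{g\in X}\epsilon(e,g)\,u(\theta(g))-\mathbf 1[e\in X]\,u(\theta(e)).\tag{6}$$

Let $F_e$ consist of the members of $F$ among $e$ and its route. They are pairwise linked. There are three cases:

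1. If $F_e$ misses $X$, then (6) is zero.
2. If $F_e$ meets both $X$ and $F\setminus X$, then $u\circ\theta$ vanishes on $F_e$, and (6) is zero.
3. If $\emptyset\ne F_e\subseteq X$, then $|\varphi_e|\le Q$. Replacing all values of $u\circ\theta$ by its value at one member $e_0\in F_e$ makes (6) zero, because $\varphi=1$ on $F$. The replacement costs $O(Q^2/L)\,\omega(\theta(e_0))$.

Each $e_0$ is charged $O(1)$ times, so (5) holds when $C'$ is large.

Taking $X=F$ and $\eta=0$ gives $\frac34\sum_{e\in F}\omega(\theta(e))\le2L$. Thus at most $8L$ edges have $\theta$ within $L$ of any given point. Set $R=L^2$. An arc of length $O(R)$ then contains the $\theta$-values of $O(R)$ edges.

If $\Phi=O(R)$, the connected set $F$ lies in a square of side $O(R)$, and the lemma follows. We may therefore assume that $\Phi$ exceeds a large constant multiple of $R$.

**Step 4: each value of $\theta$ occurs in one place.** Suppose $|\tau|>R$, and take $\eta=e^{-L}$. Then $u$ vanishes outside the open arc $J$ of radius $R$ about $\tau$. Let $X$ be a component of

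$$\{e\in F:|\theta(e)-\tau|\le R+Q\}.$$

It satisfies the hypothesis of (5), and $|X|=O(R)$.

A face with $\psi\in J$ is an inner face, since $0\notin J$. Its edges in $F$ belong to the displayed set and are pairwise linked, so all or none of them are in $X$. Hence $\deg_X$ is a constant integer $q_X$ on $J$. Arcs of edges outside the displayed set miss $J$, so $\sum_Xq_X=1$.

For large $L$ we have $\eta|X|\le1/10$ and $\int u\ge1$. By (5),

$$q_X\int u\ \ge\ \frac34\sum_{e\in X}\omega(\theta(e))-\frac1{10}.$$

Every $q_X$ is therefore nonnegative. If $X$ contains an edge with $|\theta(e)-\tau|\le L$, the right side is positive and $q_X\ge1$. So at most one component contains such an edge. It follows that all edges with $|\theta(e)-\tau|\le L$ lie in one square of side $O(R)$.

**Step 5: the values near zero.** Put $R'=R+2L$. Each component of $\{e:|\theta(e)|\le R'\}$ has $O(R)$ edges and is a proper subset of $F$. By Step 1 it is linked to an edge outside this set, so it contains an edge with $\theta$ within $Q$ of $R'$ or of $-R'$. Applying Step 4 at $\pm R'$, we see that the whole set is covered by two squares of side $O(R)$.

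We now know that for every $\tau$, two squares of side $O(R)$ cover the edges with $|\theta(e)-\tau|\le L$. Order $F$ by the representative of $\theta$ in $[0,\Phi)$, and consider an initial segment ending at the value $\tau$. A link leaving it has both $\theta$-values within $Q$ of $\tau$, or both within $Q$ of 0. This proves Lemma 4. □

## 3 The Exact Algorithm

Return to the original integer weights. For each pixel $i$, fix a grid path from a common root to $i$, and let $z(i)$ be the sum of $z$ along it. Define

$$\mathrm{cost}(z)=\sum_ew_e|z_e|,\qquad\mathrm{vol}(z)=\sum_id_i\,z(i)\bmod M.$$

Cost is subadditive and volume is additive. Also, $\mathrm{vol}(\delta h)\equiv\sum_id_ih(i)$.

Let $\Sigma$ be the set of integer vectors on the elementary cycles that have $\ell_1$ norm at most $C''K$ and support covered by four squares of side $C''D$. Here $C''$ is a large constant. The algorithm keeps a table indexed by $\Sigma\times\mathbb Z_M$. Entry $(s,v)$ stores the cheapest vector found so far with curl $s$ and volume $v$. The steps are:

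1. Offer to the table the zero vector and all signed unit vectors.
2. Repeat $|E|$ times: offer every sum of two stored vectors whose curl is in $\Sigma$.
3. Among the entries $(0,v)$ with $v\ne0$, take the vector $z$ minimizing $\mathrm{cost}(z)/f(v)$.
4. Write $z=\delta h$, and return the best partition obtained by thresholding $h$.

### 3.1 Assembling the Optimal Cut

The *frontier* of $X\subseteq F$ is the set of edges of $X$ linked to $F\setminus X$. The curl of $z_X$ vanishes on every elementary cycle that contains no frontier edge. Call $X$ *admissible* if its frontier has $O(K)$ edges and is covered by four squares of side $O(D)$. In that case $\mathrm{curl}\,z_X\in\Sigma$.

**Lemma 5.** *The set $F$ can be built from single edges by repeated disjoint unions of two sets, with every intermediate set admissible.*

**Proof.** For a rectangle $Z$, let $F(Z)$ consist of the edges based in $Z$. Starting from $V$, split each rectangle across its longer side, somewhere in the middle third, until single pixels remain. If that side has length $s$, there are $\Omega(s)$ possible lines, and $|F(Z)|=O(Ks)$ by Lemma 1. By averaging, we can choose a line that is within distance $3r$ of the bases of only $O(K)$ edges of $F(Z)$.

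Each side of a resulting rectangle $Z$ is part of a chosen line or of the image border. Linked edges have bases within distance $3r$. Hence the frontier of $F(Z)$ has $O(K)$ edges.

The *cells* are the maximal rectangles in this recursion with longer side at most $D$. Each side of a cell has length at least $D/3$ or spans the image. A square of side $O(D)$ therefore meets $O(1)$ cells. The *atoms* are the components of the sets $F(Z)$, where $Z$ is a cell.

Let $Y$ be an atom in the cell $Z$, and let $Z'\subseteq Z$ be a rectangle of the recursion. The frontier of $Y\cap F(Z')$ is contained in that of $F(Z')$, so $Y\cap F(Z')$ is admissible. We can thus build $Y$ by following the recursion upward, adding the $O(1)$ edges based at a single pixel one at a time.

Now order the atoms by their earliest edges in the order of Lemma 4, and add them one by one. Let $X$ be a proper initial union of atoms, and let $F'$ consist of all edges preceding the earliest edge of the next atom. Suppose that an edge $e$ in an atom $Y\subseteq X$ is linked to $e'\notin X$.

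The edges $e$ and $e'$ are based in different cells, so $e$ is on the frontier of its cell. The connected set $Y\cup\{e'\}$ meets $F'$, and $e'\notin F'$. Some edge of $Y$ therefore takes part in a link leaving $F'$. By Lemma 4, the cell of $Y$ meets one of four squares of side $D$.

The frontier of $X$ is thus contained in the frontiers of $O(1)$ cells meeting these squares, and $X$ is admissible. □

By induction along this construction, for each intermediate set $X$ the entry $(\mathrm{curl}\,z_X,\mathrm{vol}\,z_X)$ has cost at most $\mathrm{cost}(z_X)$ after $|X|$ rounds. Taking $X=F$, we see that Step 3 finds a vector with $\mathrm{cost}(z)\le tf(v)$.

Shift $h$ to have minimum zero, and put $S_k=\{i:h(i)\ge k\}$ for $1\le k\le\max h$. Then

$$\sum_k\mathrm{cut}(S_k)=\mathrm{cost}(z),\qquad\sum_kf(\mathrm{vol}\,S_k)\ge f(v)>0.$$

The second relation follows from subadditivity and $\sum_k\mathrm{vol}(S_k)\equiv v$. Some $S_k$ therefore has Ncut at most $t$, and Step 4 returns an optimal partition.

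### 3.2 Computation Time

A vector in $\Sigma$ is specified by four squares and $O(K)$ signed choices among $O(D^2)$ cycles. Thus $|\Sigma|\le n^4K^{O(K)}$. We also have $M=O(nW)$, and the stored numbers have polynomially many bits. This gives the exact bound in Proposition 1.

For arbitrary weights, scale the smallest grid weight to 1 and round every weight up to a multiple of $1/q$, where $q=\Theta(1/\varepsilon)$ is an integer. Every cut of weight $x$ contains $O(x)$ edges, and every degree is at least 1. So all cuts and volumes change by a factor $1+O(1/q)$. After multiplication by $q$, the weights are integers of size $O(K/\varepsilon)$, and the contrast is at most $K+1$. The exact algorithm now gives the approximation bound. This completes the proof of Proposition 1.

## 4 Choice of the Feature Scale

Suppose the features in (1) have diameter at most $\Delta$, and $r>1$. Then the contrast is at most

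$$K=\exp\big(\Delta^2/\sigma_I^2+1/\sigma_X^2\big).$$

For fixed parameters, Proposition 1 gives a fully polynomial approximation scheme. If the weights are rounded up to $O(\log n)$ bits, it gives an exact polynomial algorithm. This covers the brightness, color, and texture weights of [14], provided the features are bounded.

As $\sigma_I\to0$, the factor that depends on the contrast is

$$\exp\exp\big((1+o(1))\,\Delta^2/\sigma_I^2\big).$$

Under ETH, Proposition 3 shows that the coefficient 1 cannot be lowered for color images with $r>2$ and $\varepsilon=n^{-2}$. Four equidistant colors exist because the color features of [14] fill a solid cone in $\mathbb R^3$.

These are statements about complexity, and we do not propose the algorithm for practical use. A brightness image with $\Delta=1$ and $\sigma_I=0.1$ can have contrast above $e^{100}$.

## 5 Relationship to Other Work on Exact Graph Partitioning

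The closest earlier work concerns embedded graphs. Park and Phillips [12] computed minimum quotient cuts of planar graphs in pseudopolynomial time, by searching for dual cycles while recording the enclosed weight. Patel [13] extended this approach to bounded genus. Abboud, Cohen-Addad, and Klein [1] improved the planar running time and proved a conditional quadratic lower bound. Bisection is polynomial on unweighted grid graphs without holes [11], [5]. Hochbaum [7] gave a polynomial algorithm for a related ratio criterion that differs from Ncut.

None of these results applies to Ncut with overlapping neighborhoods. There, the best exact method we know of is dynamic programming across the columns, with exponential factor $2^{O(\sqrt n)}$. Proposition 1 replaces this factor by one that depends only on the contrast. Proposition 3 shows that, under ETH, it cannot be improved when the contrast is unrestricted.

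Several of our ingredients are borrowed:

- Recording volume along a cut and extracting a partition from level sets follow [12] and [13].
- Certifying a cut by a flow is standard; see, for example, Andersen and Lang [2].
- The use of face potentials for planar flows goes back to Hassin [6].
- Splitting rectangles along lines that the optimum seldom crosses is in the spirit of Arora [3].
- Lemmas 1 to 3 parallel the regularity theory of quasiminimal sets of David and Semmes [4].
- Appendix A uses the reduction from CLIQUE to partially ordered knapsack [9]. Both appendices use two heavy regions and a balance condition, as do [14] and [1].

To our knowledge, the ordering in Lemma 4, the resulting algorithm, and the lower bounds in terms of contrast are new.

## 6 Conclusion

At a fixed radius and with polynomially bounded integer weights, the difficulty of minimizing the normalized cut on a two-dimensional pixel graph is governed by its contrast. The exponential factor is at most $2^{O(K\log K)}$ and, for radius at least four and under ETH, at least $2^{\Omega(K)}$. Hardness can be realized by actual color images, but not with fixed parameters at this precision.

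Three questions remain open. We have not removed the factor $\log K$. Proposition 3 uses four equidistant colors and does not cover gray-level images. Finally, the threshold in Proposition 2(b) uses long edges of weight zero, and we have not proved it for the weights (1).

## Appendix A: Lower Bound for Pixel Graphs

Both reductions use one observation. Suppose an optimal partition splits a set $Z$ into nonempty parts $S$ and $Z\setminus S$. Moving $S$ to the other side and applying (2) gives

$$w(S,Z\setminus S)\le w(S,V\setminus Z)+t\,\mathrm{vol}(S).\tag{7}$$

**Proof of Proposition 2.** Under ETH, CLIQUE on $m$ vertices needs time $2^{\Omega(m)}$ [8]. Let $(H,k)$ be an instance with $\binom k2\le|E(H)|$. Take $\kappa=C_1m$ and *any* even $N\ge C_2m$, where $C_1$ and $C_2$ are large integer constants. The implied constants below do not depend on $C_1$ or $C_2$.

*The graph.* In the left half of an $N\times N$ grid, place an $m\times m$ array of $4\times4$ blocks, against the middle line and away from the image border. In block $(i,j)$, mark pixels $h_{ij}$, $v_{ij}$, and $g_{ij}$ at local positions $(0,0)$, $(0,2)$, and $(2,2)$. If $i<j$ and $ij\in E(H)$, also mark a *selector* $s_{ij}$ at $(2,0)$. Define

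- $P$, the unmarked pixels of the left half;
- $P'$, the right half together with all $g_{ij}$;
- $Z_i=\{h_{ij},v_{ji}:1\le j\le m\}$, for each vertex $i$.

The following *heavy* edges have weight $\kappa$:

- grid edges inside $P$ or inside the right half;
- the edges $h_{ij}h_{i,j+1}$, $v_{ij}v_{i+1,j}$, and $h_{ii}v_{ii}$;
- the edge from each $g_{ij}$ to the pixel four steps to its right.

All other grid edges have weight 1. In a block without a selector, join $h_{ij}$ and $v_{ij}$ to $g_{ij}$ with weight 4. In a block with a selector, use weight 3 instead, and join $s_{ij}$ to $h_{ij}$, $v_{ij}$, and $g_{ij}$ with weights 1, 1, and 6. All other long edges have weight zero.

Each selector has volume 12. Each $Z_i$ has volume $\mu=2(2m-1)\kappa+16m>12|E(H)|$. Add integer self-weights, at most $\kappa$ each, in $P$ or in $P'$, so that

$$\mathrm{vol}(P)+k\mu+12\binom k2=M/2.\tag{8}$$

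This is possible because the initial discrepancy is $O(\kappa m^2)$ and $N\ge C_2m$.

Separating $P$ from everything else cuts weight $O(N+m^2)$ between sides of volume $\Theta(\kappa N^2)$. Hence

$$t\kappa=O(1/N+m^2/N^2).\tag{9}$$

*No group is split.* For $S\subseteq Z_i$, the right side of (7) is $O(m)$, whereas a split of $Z_i$ cuts a heavy edge. So $Z_i$ is not split. The same argument applies to a chain $g_{i1},\dots,g_{im}$ together with its attachment pixel in the right half, taking $S$ to be the part without that pixel.

Suppose $P$ is split across $p\ge1$ heavy edges. Extend the split to the left half by giving each marked pixel the side of its left neighbor. The eight pixels around a marked pixel are in $P$, so the extension cuts $O(p)$ grid edges. Let $S$ be the part of $P$ whose extension is no larger than the other's.

By (4) and the remark following it, $|S|=O(p^2)$, and $S$ meets each column in $O(p)$ pixels. Thus

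$$w(S,V\setminus P)=O\big(p+\min(|S|,m^2)\big)=O(mp).$$

By (9) and $\sqrt{|S|}\le N$, also $t\,\mathrm{vol}(S)=O(mp)$. The left side of (7) is $\kappa p$, which is a contradiction for large $C_1$.

The argument for $P'$ is the same, with $S$ the part containing at most half of the right half. The attachment pixels lie in one column, so $S$ contains $O(p)$ chains. Each adds $O(m)$ to the right side of (7).

If $P$ and $P'$ were on the same side, the other side would consist of marked pixels. Each has four unit edges to $P$ and degree $O(\kappa)$. This would give $t=\Omega(1/\kappa)$, contradicting (9) for large $C_2$.

*The value.* Let $x_i$ and $y_{ij}$ indicate whether $Z_i$ and $s_{ij}$ lie on the side of $P$. In a block without a selector, the light edges at $h_{ij}$ and $v_{ij}$ contribute 8 to the cut. In a block with a selector, the light edges at $h_{ij}$, $v_{ij}$, and $s_{ij}$ contribute

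$$(4-x_i)+(4-x_j)+(4+2y_{ij})+|y_{ij}-x_i|+|y_{ij}-x_j|,$$

which equals $12+2\cdot\mathbf 1[y_{ij}>x_i]+2\cdot\mathbf 1[y_{ij}>x_j]$.

The cut is therefore at least $C_0=N+12m^2+4|E(H)|$. Equality holds exactly when every selected edge has both ends selected. Since $\mu>12|E(H)|$, (8) shows that the two volumes are equal exactly when $k$ vertices and $\binom k2$ edges are selected. As $f\le M/4$, we conclude that

$$t=4C_0/M\quad\Longleftrightarrow\quad H\text{ has a }k\text{-clique}.$$

For (a), take $N=\Theta(m)$ and $K=\kappa$. For (b), take $N=\Theta(2^{\delta m})$ with a small fixed $\delta>0$. Then $\kappa\le g(N^2)$ for large $m$, and a polynomial algorithm would solve CLIQUE in time $2^{O(\delta m)}$. Since $\delta$ is arbitrary, this contradicts ETH. □

## Appendix B: Lower Bound for Color Images

**Proof of Proposition 3.** The standard reductions from 3-SAT to MAX CUT have linear size [10, Ch. 9], and parallel edges can be replaced by paths of length three. With the sparsification lemma [8], ETH therefore implies that MAX CUT needs time $2^{\Omega(m)}$ on simple graphs $H$ with $m$ vertices and at most $m$ edges. (Add isolated vertices if necessary.) By taking two copies, we may assume that $m$ is even and that some maximum cut is a bisection. Write $\mathrm{mc}(H)$ for its size.

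Put $\nu_{ii}=2+\deg(i)$, $\nu_{ij}=1$ for $ij\in E(H)$, and $\nu_{ij}=2$ otherwise. For $x,y\in\{0,1\}^m$, let $\xi=\sum_ix_i-m/2$ and $\xi'=\sum_jy_j-m/2$. We have

$$\sum_{i,j}\mathbf 1[x_i\ne y_j]=m^2/2-2\xi\xi',\qquad \mathbf 1[x_i\ne y_j]\le\mathbf 1[x_i\ne x_j]+\mathbf 1[x_j\ne y_j].$$

Apply the inequality to both orientations of every edge of $H$, and use $4\xi\xi'\le(\xi+\xi')^2$. This gives

$$\sum_{i,j}\nu_{ij}\mathbf 1[x_i\ne y_j]\ \ge\ m^2-(\xi+\xi')^2-2\,\mathrm{mc}(H),\tag{10}$$

with equality when $x=y$ is a bisection attaining $\mathrm{mc}(H)$.

*The image.* Choose a large integer $b$, then a much larger integer $\lambda$, and finally an integer $\kappa=C_3\lambda bm$ with $C_3$ large. Implied constants depend only on $r$ and $\sigma_X$.

Choose $\sigma_I$ so that the feature factor in (1) between different colors is $1/\kappa$, and multiply all weights by $\kappa$. Pixels within range now have weight $\Theta(\kappa)$ if their colors agree, and $\Theta(1)$ otherwise. The contrast is $\Theta(\kappa)$.

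Draw the following *wires* in the left half-plane, with $a_1=\lambda m$ and $a_{i+1}=a_i+\deg(i)+3$.

- Blue wire $j$ runs from $(0,-3j)$ to $(-\lambda m-5m-1,-3j)$.
- Red wire $i$ runs from $(0,i)$ to $(-a_i,i)$, and then down to height $-3m-2$.
- For each $j$, red wire $i$ has a bar of length $\nu_{ij}-1$ running left from $(-a_i,-3j+1)$. From each lattice point of the bar other than its start, a tooth of length 2 runs down.

Red wire $i$ crosses blue wire $j$ exactly $\nu_{ij}$ times, and there are no other intersections.

Scale the drawing by $b$, make the wires one pixel thick, and color the crossing pixels blue. Reflect it by $x\mapsto1-x$, so that each wire continues into the right half. Color the remaining pixels with the third color on the left and the fourth color on the right. Call these two backgrounds $P$ and $P'$.

The wire volumes differ by $O(bm\kappa)$. Extend the blue wires outward and the red trunks downward, symmetrically and by $O(bm)$ pixels each, until every wire has volume $\mu+O(\kappa)$ for a common $\mu=\Theta(\lambda bm\kappa)$. Take a symmetric frame of height $\Theta(bm)$ and width $\Theta(\lambda bm)$, leaving a margin of at least $b$. Then $n=\Theta(\lambda b^2m^2)$ and $M=\Theta(n\kappa)$.

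Separating $P$ from the rest cuts weight $O(\lambda bm^2)$, so

$$t=O(1/(b\kappa)).\tag{11}$$

*No wire or background is split.* If $Z$ is a wire or a background, the right side of (7) is $O(|S|)$. A wire has $O(\lambda bm)$ pixels and is connected by edges of weight $\Omega(\kappa)$. At crossings this uses $r>2$. So no wire is split when $C_3$ is large.

The pixels of $P$ with neither coordinate divisible by $b$ form a rectangular grid with steps of length 1 or 2. Attach every other pixel of $P$ to one of these within distance $\sqrt2$. This gives a connected spanning subgraph of $P$ whose edges have weight $\Omega(\kappa)$.

Suppose a split cuts $p\ge1$ of its edges, and let $S$ be the part containing at most half of that grid. By (4), $|S|=O(\lambda bm\,p)$. The left side of (7) is $\Omega(\kappa p)$, which is again a contradiction. The same holds for $P'$.

A union of wires has ratio of cut to volume $\Omega(1/\kappa)$. By (11), for large $b$ the optimum must separate $P$ from $P'$.

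*The value.* Let $x$ and $y$ indicate the red and blue wires on the side $A$ containing $P$. By reflection, $P$ and $P'$ have equal volume, and each wire has the same total weight to both. All crossings are congruent within the range $r$, and distinct wires interact only at crossings. Hence

$$\mathrm{cut}(A)=C_0+\gamma\sum_{i,j}\nu_{ij}\mathbf 1[x_i\ne y_j].$$

Here $C_0=\Theta(\lambda bm^2)$ does not depend on $x$ or $y$, and $\gamma>0$ depends only on $r$ and $\sigma_X$.

Put $k=\xi+\xi'$, which is an integer. Then $\mathrm{vol}(A)-M/2=\mu(k+\zeta)$, where $\zeta=O(1/(\lambda b))$ and so $|\zeta|\le1/2$. With $\alpha=4\mu^2(k+\zeta)^2/M^2$, we have

$$\frac M4\,\mathrm{Ncut}(A,B)=\frac{\mathrm{cut}(A)}{1-\alpha},\qquad C_0\alpha=\Theta(\lambda/b)\,(k+\zeta)^2.$$

Since $(k+\zeta)^2\ge k^2/4$, choosing $\lambda$ large compared with $b$ makes $C_0\alpha\ge\gamma k^2$. By (10),

$$\frac M4\,\mathrm{Ncut}(A,B)\ge\mathrm{cut}(A)+C_0\alpha\ge T,\qquad T=C_0+\gamma m^2-2\gamma\,\mathrm{mc}(H).$$

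When $x=y$ is a bisection attaining $\mathrm{mc}(H)$, we have $k=0$, $\mathrm{cut}(A)=T$, and $T\alpha=O(1/(\lambda b^3))$. Therefore

$$T\le Mt/4\le T+\gamma/2.$$

Since $T=O(n)$, any partition within a factor $1+n^{-2}$ of the minimum has $M\,\mathrm{Ncut}/4\in[T,T+\gamma]$ for large $m$. The possible values of $T$ are $2\gamma$ apart. Evaluating this partition to $O(\log n)$ bits thus determines $\mathrm{mc}(H)$.

The image can be constructed in polynomial time, and $K=O(m)$ and $n=O(m^2)$. Both lower bounds follow. □
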